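\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{defn}[thm]{Definition}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{ex}{Example}

\newcommand{\mcl}[1]{\mathcal{#1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\step}[1]{\par\smallskip\noindent\underline{\textbf{#1}}\ }
\DeclareMathOperator{\dist}{dist}

\title{\LARGE \bf Converse Sum of Squares Lyapunov Functions for Attractor Sets: Convergence Rates from the Lyapunov Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Jones and Peet proved that an attractor set of an ODE is the limit, in volume, of sublevel sets of Sum-of-Squares (SOS) Lyapunov functions. Their theorem gives no rate. We show that for a $C^1$ vector field on $\R^n$ and an invariant attractor set, such as a minimal one, degree $d$ suffices for a volume error $O(d^{-(n-s)})$. Here $s<n$ is any number exceeding the Lyapunov dimension of the boundary of the attractor set. Neither hyperbolicity nor a speed of attraction is assumed. For $n\ge3$ and $2<s<n$ the exponent is optimal in the worst case: for each $\eps>0$ there is a smooth vector field with an attractor set of Lyapunov dimension at most $s$ for which the error is at least $cd^{-(n-s)-\eps}$. For polynomial data the upper bound persists when the SOS multipliers are also limited to degree $d$. If moreover the attractor set has zero volume, the bound is achieved by a semidefinite program. For the classical Lorenz attractor the error is $O(d^{-0.598})$.
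\end{abstract}

\section{Introduction}
We study Ordinary Differential Equations (ODEs)
\begin{equation}\label{ode}
\dot x(t)=f(x(t)),\qquad x(0)=x_0\in\R^n,
\end{equation}
with locally Lipschitz vector field $f$ and solution map $\phi_t(x_0)=x(t)$. An attractor set is a compact, asymptotically stable set $A$. It may be a point, a limit cycle or a fractal, and it is rarely known explicitly. One therefore looks for a slightly larger set that has a simple description and can be certified to attract solutions.

Jones and Peet~\cite{JP} obtain such sets from the inequality
\begin{equation}\label{LF}
\nabla P(x)^Tf(x)\le-(P(x)-1)\quad\text{for all }x\in\Omega,
\end{equation}
where $\Omega$ is a compact neighborhood of $A$ in its basin of attraction. Their main result~\cite[Thm.~8]{JP} provides Sum-of-Squares (SOS) polynomials $P_d$ of degree at most $d$ that satisfy~\eqref{LF} and whose sublevel sets
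\[
S(P_d):=\{x\in\Omega:P_d(x)\le1\}
\]
contain $A$, avoid $\partial\Omega$, and converge to $A$ in the volume metric $D_V$. The proof approximates an abstract smooth Lyapunov function, and it does not relate the degree to the accuracy.

Other SOS methods for attractors appear in~\cite{Gol,SK}. Schlosser~\cite{Sch} combined~\cite{JP} and~\cite{SK} into a convergent hierarchy of Semidefinite Programs (SDPs), again without a rate. Rates are known for SOS hierarchies in other problems, such as optimal control~\cite{KHJ,STL}. For an exponentially stable equilibrium, the degree of an SOS Lyapunov function was bounded in~\cite{PP}, and matching worst-case lower bounds were found in~\cite{ZZG}. These results do not cover strange attractors, whose speed of attraction is usually unknown.

The goal of this paper is to bound the volume error by a quantity that can be estimated from the Jacobian of $f$, the Lyapunov dimension $\dim_L$. We prove the following.
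\begin{enumerate}
\item If $f$ is $C^1$, $\phi_t(A)=A$ for all $t\ge 0$, and $\dim_L(\partial A)<s<n$, then the polynomials $P_d$ can be chosen so that
\begin{equation}\label{rate}
D_V(A,S(P_d))\le Cd^{-(n-s)}.
\end{equation}
This is part of Theorem~\ref{thm:main}, which also contains~\cite[Thm.~8]{JP}. In particular, the convergence is algebraic for every minimal attractor set of a $C^1$ vector field with negative divergence.
\item For polynomial data, the same bound holds for the SOS program of~\cite{JP}, multipliers included. When $A$ has zero volume it also holds for an SDP (Corollary~\ref{cor:sdp}).
\item For $n\ge3$ and $2<s<n$, no exponent larger than $n-s$ is valid for all invariant attractor sets of Lyapunov dimension at most $s$, even for $C^\infty$ vector fields (Theorem~\ref{thm:sharp}).
\end{enumerate}

The Lyapunov dimension is known to bound the Hausdorff dimension~\cite{DO} and the box dimension~\cite{Hunt} of a compact invariant set. This does not give~\eqref{rate}, because $S(P_d)$ need not lie close to $A$. Under our hypotheses, convergence in the Hausdorff distance can be arbitrarily slow (Example~\ref{ex:slow}). Instead we apply the covering method of~\cite{DO,Hunt} to the sublevel sets of an extremal Lipschitz Lyapunov function. We then convert that function into a square of degree $d$ which resolves its level sets at scale $1/d$.

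Sections~\ref{sec:not} and~\ref{sec:att} contain notation and definitions. The Lipschitz function is built in Section~\ref{sec:lip}, and the converse theorem is proved in Section~\ref{sec:main}. Section~\ref{sec:sdp} treats SOS programs and Section~\ref{sec:sharp} the lower bound. Examples and conclusions follow in Sections~\ref{sec:ex} and~\ref{sec:con}. The appendices collect results about polynomials.

\section{Notation}\label{sec:not}
\subsection{Sets and Metrics}
We write $|x|$ for the Euclidean norm, $X^\circ$ and $\partial X$ for interior and boundary, $\#X$ for cardinality and $\mu$ for Lebesgue measure. The volume metric is $D_V(X,Y):=\mu(X\setminus Y)+\mu(Y\setminus X)$, and $D_H$ is the Hausdorff distance. A dyadic cube is a set $Q=\ell(z+[0,1)^n)$ with $z\in\Z^n$ and side $\ell=\ell(Q)$ an integer power of $2$.

\subsection{Functions and Constants}
We put $\|h\|_X:=\sup_X|h|$. The Jacobian of $F$ is $DF$, and $\partial^\beta$ is a partial derivative of order $|\beta|$. The letters $c,C$ denote positive constants that may change between occurrences. They may depend on the fixed data, but never on a degree ($d$ or $N$), a scale $r$ or a point. We write $g\asymp h$ for $ch\le g\le Ch$.

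\subsection{Polynomials}
The polynomials and SOS polynomials of degree at most $d$ are denoted by $\mcl P_d$ and $\Sigma_d$. For a polynomial $g$ let $\mcl Q_d(g):=\{p_0+p_1g:p_0,p_1\in\Sigma_d\}$. The Chebyshev polynomials of the first and second kind are $T_N$ and $U_N$.

\section{Attractor Sets and Their Lyapunov Dimension}\label{sec:att}
As in~\cite{JP}, solutions are assumed to exist for all $t\ge0$. Each $\phi_t$ is then a homeomorphism of $\R^n$ onto an open set.

\begin{defn}
A nonempty compact set $A$ is an \textbf{attractor set} if it is forward invariant, it is Lyapunov stable, and its basin
\[
BOA_f(A):=\{x:\lim_{t\to\infty}\dist(\phi_t(x),A)=0\}
\]
is a neighborhood of $A$. It is \textbf{minimal} if it contains no other attractor set, and \textbf{invariant} if $\phi_t(A)=A$ for all $t\ge0$. It is \textbf{exponentially stable} if $\dist(\phi_t(x),A)\le Ce^{-ct}\dist(x,A)$ for all $x$ near $A$ and all $t\ge0$.
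\end{defn}

The basin is open, and its compact subsets are attracted uniformly. A minimal attractor set is invariant, because $\phi_t(A)\subseteq A$ is again an attractor set. If $A$ is invariant, so are $A^\circ$ and $\partial A$.

\begin{prop}[Prop.~5 in \cite{JP}]\label{prop:JP}
Let $f$ and $P\ge0$ be $C^1$ and let $\Omega$ be compact. If \eqref{LF} holds and $\emptyset\ne S(P)\subseteq\Omega^\circ$, then $S(P)$ is an attractor set.
\end{prop}

\begin{lem}\label{lem:contain}
If $A\subseteq\Omega$ is an invariant attractor set and $P\in C^1$ satisfies~\eqref{LF}, then $A\subseteq S(P)$.
\end{lem}
\begin{proof}
For each $t\ge0$, a point $x\in A$ equals $\phi_t(z)$ for some $z\in A$. Hence $P(x)-1\le e^{-t}\max_A(P-1)$. Let $t\to\infty$.
\end{proof}

For a matrix $G$ with singular values $\sigma_1\ge\dots\ge\sigma_n$ and for $0<s\le n$, let
\[
\omega_s(G):=\sigma_1\cdots\sigma_k\,\sigma_{k+1}^{s-k},\qquad k=\lceil s\rceil-1.
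\]
This function satisfies $\omega_s(GG')\le\omega_s(G)\omega_s(G')$. If $\omega_s(G)<1$ then $\sigma_{k+1}<1$, so $\omega_{s'}(G)<1$ for all $s'\ge s$.

\begin{defn}[See \cite{DO,Kuz}]
Let $f$ be $C^1$. The \textbf{Lyapunov dimension} $\dim_L(\Gamma)$ of a compact invariant set $\Gamma$ is the infimum of those $s\in(0,n]$ for which $\max_\Gamma\omega_s(D\phi_t)<1$ for some $t>0$. It equals $n$ if there is no such $s$.
\end{defn}

By submultiplicativity, $\dim_L(\Gamma)<s\le n$ implies
\begin{equation}\label{decay}
\lim_{t\to\infty}\max_{x\in\Gamma}\omega_s(D\phi_t(x))=0.
\end{equation}

\section{A Lipschitz Lyapunov Function with Thin Sublevel Sets}\label{sec:lip}
Fix an attractor set $A$ and a compact set $\Omega\subset BOA_f(A)$ with $A\subseteq\Omega^\circ$. Choose a compact neighborhood $\Omega'\subset BOA_f(A)$ of $\Omega$ and put $X:=\bigcup_{t\ge0}\phi_t(\Omega')$. Since $\phi_t(\Omega')\subseteq\Omega'$ for large $t$, the set $X$ is compact. It is forward invariant and $\Omega\subset X^\circ$. By Gronwall's inequality, the maps $\phi_t$ are bi-Lipschitz on $X$, uniformly for bounded $t$.

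We use the following converse theorem only to prove positivity.

\begin{thm}[Cor.~2 in \cite{TP}]\label{thm:TP}
There is a smooth function $V\ge0$ on $BOA_f(A)$ that vanishes exactly on $A$ and satisfies $\nabla V^Tf\le-V$.
\end{thm}

Such a $V$ may be extremely flat near $A$. We replace it by the \emph{largest} $1$-Lipschitz function with a prescribed decay. This function measures the discounted disturbance needed to reach a point from $A$, in the spirit of the robust Lyapunov functions of~\cite{Gru}.

\begin{prop}\label{prop:W}
There are $\lambda>0$ and a Lipschitz function $W:X\to[0,\infty)$, vanishing exactly on $A$, such that
\begin{equation}\label{Wup}
\nabla W^Tf\le-\lambda W\quad\text{a.e. in }X^\circ.
\end{equation}
They can be chosen so that the following also hold.
\begin{enumerate}
\item If $A$ is exponentially stable, then $W\ge c\dist(\cdot,A)$.
\item If $A$ is invariant, then $\nabla W^Tf\ge-CW$ a.e.\ in $X^\circ$.
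\item If $A$ is invariant, $f$ is $C^1$, and $s$ is given with $\dim_L(\partial A)<s<n$, then for all $r>0$
\begin{equation}\label{thin}
\mu(\{x\in X\setminus A:W(x)\le r\})\le Cr^{n-s}.
\end{equation}
\end{enumerate}
\end{prop}

\begin{proof}
Let $\tau\ge1$ be large, as specified below, and let $F:=\phi_\tau$. Part~1 constructs a Lyapunov function for $F$, Parts~2 and~3 cover its sublevel sets, and Part~4 returns to continuous time.

\step{Part 1: The extremal function.}
Let $\mcl U$ be the set of $1$-Lipschitz functions $u:X\to[0,\infty)$ with $u=0$ on $A$ and $u\circ F\le u/2$. Each is at most $\dist(\cdot,A)$, and their pointwise supremum $W_0$ belongs to $\mcl U$. A small multiple of the function in Theorem~\ref{thm:TP} lies in $\mcl U$, so $W_0$ vanishes exactly on $A$.

If $A$ is exponentially stable, uniform attraction extends the defining estimate to all of $X$, with a larger constant. For large $\tau$ we then have $\dist(\cdot,A)\in\mcl U$, so $W_0=\dist(\cdot,A)$.

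If $A$ is invariant, then for all $x\in X$
\begin{equation}\label{bellman}
W_0(x)=\min_{z\in X}\big\{|x-F(z)|+\tfrac12W_0(z)\big\}.
\end{equation}
To see this, call the right side $u(x)$. It is $1$-Lipschitz and vanishes on $F(A)=A$. Since $W_0\in\mcl U$, we have $u\ge W_0$. Also $u(F(x))\le W_0(x)/2\le u(x)/2$. Thus $u\in\mcl U$, and $u=W_0$ by maximality. As $|F(x)-F(z)|\ge c|x-z|$ on $X$, Eq.~\eqref{bellman} yields
\begin{equation}\label{reverse}
W_0(F(x))\ge c\min_{z\in X}\{|x-z|+W_0(z)\}=cW_0(x).
\end{equation}

Still assuming invariance, put $Z(r):=\{x\in X\setminus A^\circ:W_0(x)<r\}$. For $x\in Z(r)$, a minimizer $z$ in~\eqref{bellman} cannot lie in $A^\circ$. Otherwise the segment from $x$ to $F(z)\in A^\circ$ would contain a point of $\partial A=F(\partial A)$ strictly closer to $x$. Therefore
\begin{equation}\label{back}
x\in Z(r)\ \Rightarrow\ |x-F(z)|<r\text{ for some }z\in Z(2r).
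\end{equation}

\step{Part 2: Covering the image of one cube.}
In Parts~2 and~3 we assume the hypotheses of Item~3. Let $k=\lceil s\rceil-1$, and let $\eta\le4^{-s}$ be a positive constant, fixed below, that depends only on $n$ and $s$. By~\eqref{decay}, $\omega_s(DF)<\eta$ on $\partial A$ for large $\tau$. The compact sets $\{x\in X\setminus A^\circ:W_0(x)\le r\}$ decrease to $\partial A$ as $r\to0$. Hence $\omega_s(DF)\le\eta$ on $Z(r_*)$ for some $r_*>0$.

For $z\in Z(r_*)$ let $h(z)$ be the power of $2$ with
\[
\sigma_{k+1}(DF(z))\le h(z)<2\sigma_{k+1}(DF(z)).
\]
Since $\sigma_{k+1}^s\le\omega_s$, we have $h_0\le h(z)\le1/2$, where $h_0:=\min_X\sigma_n(DF)>0$. Choose $0<\ell_0\le r_*/2$ such that $\|DF(z)-DF(z')\|\le h_0/2$ whenever $z\in X$ and $|z-z'|\le\sqrt n\,\ell_0$.

Let $Q$ be a dyadic cube of side $\ell\le\ell_0$. Call a dyadic cube $Q'$ a \emph{child} of $Q$ if, for some $z\in Q\cap Z(r_*)$,
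\[
\ell(Q')=h(z)\ell\quad\text{and}\quad\dist(F(z),Q')\le\ell(Q').
\]
We claim that
\begin{equation}\label{children}
\sum_{Q'\text{ child of }Q}\ell(Q')^s\le\tfrac12\ell^s.
\end{equation}
We may assume there is a point $z_0\in Q\cap Z(r_*)$. Let $\sigma_i$ be the singular values of $DF(z_0)$, and put $a=\sigma_{k+1}\ge h_0$. On $Q$ we have $\|DF-DF(z_0)\|\le a/2$. Hence $a/2\le h<3a$ on $Q\cap Z(r_*)$, and the children have at most three different sides. Moreover, $F(Q)$ lies within $\sqrt n\,a\ell/2$ of an ellipsoid with semiaxes $\sqrt n\,\ell\sigma_i$. All children therefore lie in a rectangular box with sides $C_n\ell\max\{\sigma_i,a\}$, where $C_n$ denotes constants depending only on $n$. Comparing volumes, there are at most $C_n\sigma_1\cdots\sigma_ka^{-k}$ children. The sum in~\eqref{children} is thus at most $C_n\omega_s(DF(z_0))\ell^s$. Taking $\eta\le1/(2C_n)$ proves the claim.

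\step{Part 3: Covering a sublevel set.}
Call a dyadic cube a \emph{root} if it meets $X$ and its side lies in $[h_0\ell_0,\ell_0]$. There are finitely many roots. By~\eqref{children}, the sum of $\ell(Q)^s$ over all their descendants is finite.

Let $r<h_0\ell_0$ be a power of $2$, let $x_0\in Z(r)$, and put $r_0=r$. Suppose $x_j\in Z(r_j)$ and $r_j<h_0\ell_0$. By~\eqref{back} there is $x_{j+1}\in Z(2r_j)\subseteq Z(r_*)$ with $|x_j-F(x_{j+1})|<r_j$. Put
\[
r_{j+1}:=r_j/h(x_{j+1})\in[2r_j,\ell_0),
\]
so that $x_{j+1}\in Z(r_{j+1})$. Stop once $r_j\ge h_0\ell_0$, which happens after finitely many steps.

Let $Q_j$ be the dyadic cube of side $r_j$ containing $x_j$. Then $Q_j$ is a child of $Q_{j+1}$, and the last cube is a root. So every dyadic cube of side $r$ that meets $Z(r)$ descends from a root, and there are at most $Cr^{-s}$ such cubes. Consequently
\begin{equation}\label{Zvol}
\mu(Z(r))\le Cr^{n-s}.
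\end{equation}
By monotonicity and $\mu(X)<\infty$, this extends to all $r>0$.

\step{Part 4: Continuous time.}
Let $\lambda:=(\log2)/\tau$ and
\[
W_1(x):=\sup_{t\ge0}e^{\lambda t}W_0(\phi_t(x)).
\]
As $W_0\circ F\le W_0/2$, the supremum may be restricted to $[0,\tau]$. Thus $W_1$ is Lipschitz. It vanishes on $A$, dominates $W_0$, and satisfies $W_1\circ\phi_t\le e^{-\lambda t}W_1$. If $A$ is not invariant, take $W=W_1$.

If $A$ is invariant, take $W:=\int_0^\tau W_1\circ\phi_t\,dt$, which is Lipschitz, vanishes on $A$, and has the same decay. By~\eqref{reverse}, $W\ge\tau\,W_1\circ F\ge cW_1$. The derivative of $W$ along solutions is $W_1\circ F-W_1\ge-CW$, which gives Item~2.

In both cases~\eqref{Wup} holds wherever $W$ is differentiable, and $W\ge cW_0$. Items~1 and~3 now follow from Part~1 and~\eqref{Zvol}.
\end{proof}

\section{Converse SOS Lyapunov Functions with a Convergence Rate}\label{sec:main}
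We now convolve a high power of $1+NW$ with a polynomial kernel of Jackson type, of width $1/N$. Smoothing a Lyapunov function by convolution is classical~\cite{LSW}, and squaring an approximant is the device used in~\cite{JP}. The high power serves two purposes. It makes the decay rate as large as we need, and it leaves a smoothing error of lower order that can be absorbed by the constant term in~\eqref{LF}.

\begin{thm}\label{thm:main}
Let $f$ be locally Lipschitz and let $A$ be an attractor set of the ODE~\eqref{ode}. Let $\Omega\subset BOA_f(A)$ be compact with $A\subseteq\Omega^\circ$, and let $\alpha>0$. For all sufficiently large $d$ there is $P_d\in\Sigma_d$ such that:
\begin{enumerate}
\item $\nabla P_d(x)^Tf(x)<-(P_d(x)-1)$ for all $x\in\Omega$.
\item $P_d(x)>1+\alpha$ for all $x\in\partial\Omega$.
\item $A\subseteq S(P_d)$.
\item $D_V(A,S(P_d))\to0$ and $D_H(A,S(P_d))\to0$ as $d\to\infty$.
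\end{enumerate}
The sequence can be chosen so that the following also hold.
\begin{enumerate}\setcounter{enumi}{4}
\item If $f$ is $C^1$, $A$ is invariant, and $s$ is given with $\dim_L(\partial A)<s<n$, then
\[
D_V(A,S(P_d))\le Cd^{-(n-s)}.
\]
\item If $A$ is exponentially stable, then $D_H(A,S(P_d))\le C/d$.
\end{enumerate}
\end{thm}

\begin{proof}
Take $X$, $W$ and $\lambda$ from Proposition~\ref{prop:W}. Choose an open set $O\supset\Omega$ whose closure lies in $X^\circ$. Choose a smooth function $0\le\chi\le1$, compactly supported in $X^\circ$ and equal to $1$ near the closure of $O$. Let $\mcl B=[-\varrho,\varrho]^n$ contain $X$ in its interior. Fix integers $m\ge\max\{n,2/\lambda\}$ and $p>(m+n)/2$.

\step{Part 1: Polynomial smoothing.}
Put $a=3\sqrt n\,\varrho$. For large odd $N$ define
\begin{equation}\label{kernel}
\mcl K_N(y):=\left(\frac{T_N(|y|/a)}{N|y|/a}\right)^{2p}.
\end{equation}
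Since $T_N(t)/t$ is an even polynomial, $\mcl K_N$ is a nonnegative polynomial in $y$ of degree at most $2pN$. For $0\le t\le1$ we have $|T_N(t)|=|\sin(N\arcsin t)|\le\min\{1,Nt\}$, and $|T_N(t)|\ge2Nt/\pi$ if $t\le1/N$. Thus $\mcl K_N(0)=1$ and
\begin{equation}\label{kbounds}
\begin{aligned}
\mcl K_N(y)&\le C(1+N|y|)^{-2p}&&\text{if }|y|\le a,\\
\mcl K_N(y)&\ge c&&\text{if }|y|\le a/N.
\end{aligned}
\end{equation}
Let $v:=1+NW$. As $W$ is Lipschitz and $v\ge1$,
\begin{equation}\label{temper}
v(z)\le C(1+N|x-z|)\,v(x)\quad\text{for all }x,z\in X.
\end{equation}
For integers $|j|\le m$ define $R_j\in\mcl P_{2pN}$ by
\[
R_j(x):=N^n\int\mcl K_N(x-z)\chi(z)v(z)^j\,dz.
\]
By~\eqref{kbounds}, \eqref{temper} and $2p>m+n$,
\begin{equation}\label{comp}
R_j\asymp v^j\quad\text{on }O.
\end{equation}
For the lower bound, integrate over $|x-z|\le a/N$, where $\chi=1$ and $v(z)\asymp v(x)$.

\step{Part 2: The Lyapunov inequality.}
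The function $\chi v^m$ is Lipschitz with compact support, so we may move the derivative onto it. For $x\in O$ write $d\pi(z)=N^n\mcl K_N(x-z)\,dz$. Then $\nabla R_m(x)^Tf(x)=I_1+I_2+I_3$, where
\begin{align*}
I_1&=m\int\chi v^{m-1}N\,\nabla W(z)^Tf(z)\,d\pi(z),\\
I_2&=m\int\chi v^{m-1}N\,\nabla W(z)^T(f(x)-f(z))\,d\pi(z),\\
I_3&=\int v^m\,\nabla\chi(z)^Tf(x)\,d\pi(z).
\end{align*}
By~\eqref{Wup} and $NW=v-1$, we have $I_1\le-\lambda m(R_m-R_{m-1})(x)$. Since $f$ and $W$ are Lipschitz, Eq.~\eqref{temper} bounds the integrand of $I_2$ by $C(1+N|x-z|)^mv(x)^{m-1}$. Hence $|I_2|\le Cv(x)^{m-1}$. The support of $\nabla\chi$ has positive distance from $O$, so $|I_3|\le CN^{n+m-2p}\le C$. Using~\eqref{comp} and $\lambda m\ge2$, we obtain on $O$
\[
\nabla R_m^Tf\le-2R_m+Cv^{m-1}.
\]
Multiply by $2R_m$. Since $R_m^2\ge cv^{2m}$, there is a constant $C_1$, independent of $N$, such that on $O$
\[
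\nabla(R_m^2)^Tf\le-4R_m^2+Cv^{2m-1}\le-2R_m^2+C_1.
\]
As $v=1$ on $A$, we may enlarge $C_1$ so that $R_m^2\le C_1$ on $A$. The square $P:=R_m^2/(2C_1)$ then satisfies $P\le1/2$ on $A$ and, on $O$,
\begin{equation}\label{Pbounds}
P\asymp v^{2m},\qquad-\nabla P^Tf-(P-1)\ge P+\tfrac12.
\end{equation}
If $A$ is invariant, Item~2 of Proposition~\ref{prop:W} also gives $|I_1|\le CR_m(x)$. In that case, for later use,
\begin{equation}\label{twosided}
-\nabla P^Tf-(P-1)\asymp v^{2m}\quad\text{on }O.
\end{equation}

\step{Part 3: The sublevel set.}
Let $N$ be the largest odd integer with $4pN\le d$, and let $P_d:=P$. Items~1 and~3 were proved in Part~2. Since $\min_{\partial\Omega}W>0$, we have $P_d\ge cN^{2m}$ on $\partial\Omega$, which gives Item~2. By~\eqref{Pbounds},
\[
A\subseteq S(P_d)\subseteq\{x\in\Omega:W(x)\le C/d\}.
\]
The sets on the right are compact and decrease to $A$, which gives Item~4. Items~5 and~6 follow from Items~3 and~1 of Proposition~\ref{prop:W}.
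\end{proof}

\section{A Family of SOS Problems with the Same Rate}\label{sec:sdp}
Theorem~\ref{thm:main} bounds the degree of the Lyapunov function. The size of an SOS program also depends on the multipliers that certify its inequalities. Suppose now that $f$ and $g$ are polynomial, $\Omega=\{g\ge0\}$ and $\partial\Omega=\{g=0\}$. Jones and Peet minimize $\mu(S(J))$ subject to
\begin{equation}\label{JPcon}
\begin{aligned}
&J\in\Sigma_d,\qquad-\nabla J^Tf-(J-1)\in\mcl Q_d(g),\\
&J-1-\alpha-p_0g\in\Sigma_d\quad\text{for some }p_0\in\mcl P_d,
\end{aligned}
\end{equation}
and they prove convergence for small $\alpha$~\cite[Cor.~12]{JP}. Their objective is not convex, so we also consider the SDP
\begin{equation}\label{sdp}
\begin{aligned}
\inf_{J,w}\ &\int_\Omega w(x)\,dx\quad\text{subject to \eqref{JPcon},}\\
&w\in\Sigma_d,\qquad w+J-2\in\mcl Q_d(g).
\end{aligned}
\end{equation}
Up to scaling, this is an SOS form of Schlosser's program for minimal attractors~\cite[Sec.~5.2]{Sch}, with its slack variable fixed and the boundary constraint of~\cite{JP} added.

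\begin{cor}\label{cor:sdp}
Let $A$, $\Omega$ and $\alpha$ be as in Theorem~\ref{thm:main}, with polynomial data as above. Suppose $A$ is invariant and $\dim_L(\partial A)<s<n$.
\begin{enumerate}
\item If $J$ satisfies~\eqref{JPcon}, then $S(J)$ is an attractor set containing $A$.
\item For all large $d$, some $J$ satisfying~\eqref{JPcon} has $D_V(A,S(J))\le Cd^{-(n-s)}$. Hence so does every minimizer of $\mu(S(J))$.
\item Every feasible point of~\eqref{sdp} satisfies $D_V(A,S(J))\le\int_\Omega w$. If $\mu(A)=0$, the optimal value of~\eqref{sdp} is at most $Cd^{-(n-s)}$ for all large $d$.
\end{enumerate}
\end{cor}

\begin{proof}
Item~1 follows from Lemma~\ref{lem:contain} and Proposition~\ref{prop:JP}.

\step{Proof of Item 2:}
Choose $s'\in(\dim_L(\partial A),s)$ and $\eps>0$ with $n-s'\ge(1+2\eps)(n-s)$. Let $N$ be the largest odd integer with $N^{1+2\eps}\le d$. Take $W$, $v$, $R_j$ and $P$ from the proof of Theorem~\ref{thm:main}, with $s'$ in place of $s$. Then
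\[
D_V(A,S(P))\le CN^{-(n-s')}\le Cd^{-(n-s)}.
\]
We certify the constraints for $J=P$ using Lemma~\ref{lem:cert} (Appendix~\ref{app:cert}). By~\eqref{kbounds}, $|R_j|\le CN^{n+m}$ on $2\mcl B$. Moving the derivative onto $\chi v^m$ gives the same bound for $|\nabla R_m|$. So all polynomials below have degree $O(N)$ and are bounded on $2\mcl B$ by a fixed power of $N$.

By~\eqref{temper}, \eqref{Pbounds} and~\eqref{twosided}, the lemma applies to $-\nabla P^Tf-(P-1)$, with $\gamma=g$. This gives the derivative constraint. On a fixed neighborhood of $\partial\Omega=\{-g^2\ge0\}$ we have $P-1-\alpha\asymp N^{2m}$ for large $N$. The lemma with $\gamma=-g^2$ gives $P-1-\alpha=u_0-u_1g^2$, where $u_0,u_1$ are SOS of degree at most $N^{1+\eps}$. Take $p_0=-u_1g$. For large $d$, all degrees are at most $d$.

\step{Proof of Item 3:}
A feasible $w$ is nonnegative and is at least $1$ on $S(J)\supseteq A$. This proves the first claim.

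For the second, take $J=P$ and $w=C_2R_{-n}^2$, so that $w\asymp v^{-2n}$ on $O$. Where $P\le3$ in $O$ we have $v\le C$, so $C_2$ can be chosen independently of $N$ with $w\ge3$ there. Then on $O$
\[
\max\{1,P/3\}\le w+P-2\le Cv^{2m},
\]
and Lemma~\ref{lem:cert} gives $w+P-2\in\mcl Q_d(g)$. Finally, split $\Omega$ into the sets where $2^j\le v<2^{j+1}$. By~\eqref{thin} and $\mu(A)=0$,
\[
\int_\Omega w\le C\sum_{j\ge0}4^{-nj}\Big(\frac{2^{j+1}}N\Big)^{n-s'}\le CN^{-(n-s')}.\qedhere
\]
\end{proof}

\section{The Exponent is Optimal in the Worst Case}\label{sec:sharp}
Polynomials of degree $d$ can resolve some fractals at scales far below $1/d$, so one might hope to improve~\eqref{rate}. We show that this is impossible in general, even if $P$ is not required to be SOS. Auxiliary symbols are defined afresh in this section.

\begin{thm}\label{thm:sharp}
Let $n\ge3$, $2<s<n$ and $\eps>0$. There are $f\in C^\infty(\R^n,\R^n)$ and an invariant attractor set $A=\partial A$, with $\dim_L(A)\le s$, that have the following property. For every compact $\Omega$ with $A\subseteq\Omega^\circ$ there is $c>0$ such that
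\[
D_V(A,S(P))\ge c\,d^{-(n-s)-\eps}
\]
for all $d\ge1$ and all $P\in\mcl P_d$ satisfying~\eqref{LF}.
\end{thm}

The example is a suspended horseshoe built on a particular Cantor set. Put $m=n-2$ and choose integers $1\le L_0<L$ with
\begin{equation}\label{LL}
s-2-\eps/2<mL_0/L<s-2.
\end{equation}
For a large integer $b$ put $\rho:=b^{-L}/20$ and define the digit sets
\begin{align*}
\mcl D_0&:=\{ib^{-L}:i\in\Z,\ |i|\le b^{L_0}\},\\
\mcl D&:=\bigcup_{l=1}^L\{a\in b^{-l}\Z:\dist(a,\mcl D_0)\le2b^{1-l}\}.
\end{align*}
Both are symmetric about $0$, and $\mcl D_0\subseteq\mcl D\subset b^{-L}\Z\cap[-3,3]$. Moreover
\begin{equation}\label{count}
2b^{L_0}\le\#\mcl D_0\le\#\mcl D\le7Lb^{L_0}.
\end{equation}
The maps $g_a(y):=a+\rho y$, $a\in\mcl D$, send $I:=[-4,4]$ onto disjoint subintervals of $I^\circ$. Let $K=\bigcup_{a\in\mcl D}g_a(K)$ be the Cantor set they generate. A \emph{central cube of level $k$} is a product of $m$ intervals of the form $g_{a_1}\circ\dots\circ g_{a_k}(I)$ with all $a_i\in\mcl D_0$.

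The digits outside $\mcl D_0$ are few, but they surround $\mcl D_0$ at each of the scales $b^{-l}$. As a result, a polynomial bounded on $K^m$ behaves on central cubes almost as if it were bounded on all of $I^m$. The next lemma, proved in Appendix~\ref{app:markov}, makes this precise.

\begin{lem}\label{lem:markov}
There is a constant $C_L$, depending only on $L$, such that the following holds with $\kappa:=(C_Lb^{-1}\log b)^L$. If $p$ is a polynomial on $\R^m$ of degree at most $d$ and $\kappa^kd\le1$, then
\[
|\nabla p|\le C\rho^{-k}\|p\|_{K^m}
\]
on every central cube of level $k$. The constant $C$ is independent of $p$, $d$ and $k$.
\end{lem}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
Parts~1 and~2 construct $A$ and bound its dimension. Part~3 shows that~\eqref{LF} forces $1-P$ to have about the same size on most slices of $A$. Part~4 combines this with Lemma~\ref{lem:markov}.

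\step{Part 1: The vector field.}
The number $M:=(\#\mcl D)^m$ is odd. Choose disjoint closed intervals $J_a\subset(0,1)$ of length $1/(2M)$, indexed from left to right by $a\in\mcl D^m$ in lexicographic order. In the box $\Pi:=[-1,2]\times I^m$, call the sets $J_a\times I^m$ \emph{strips}, and call $[-1,0]\times I^m$ and $[1,2]\times I^m$ \emph{caps}. Let $F:\Pi\to\Pi^\circ$ be an $M$-fold Smale horseshoe~\cite{Sma}, namely a smooth orientation preserving embedding with three properties.
\begin{itemize}
\item On each strip, $F(u,y)=(E_a(u),a+\rho S_ay)$. Here $E_a$ is affine from $J_a$ onto $[0,1]$, and $S_a=\mathrm{diag}(\pm1,1,\dots,1)$ carries the sign of $E_a'$.
\item Each cap is mapped into its own interior, with $\|DF\|\le1/2$.
\item All remaining points are mapped into the caps.
\end{itemize}
To obtain $F$, traverse the segments $[0,1]\times\{a\}$ in order and in alternating directions, and join them by disjoint arcs in the caps. The resulting curve starts in the left cap and ends in the right cap. Map $\Pi$ onto a thin tube around it.

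The set $A_0:=\bigcap_{k\ge0}F^k(\Pi)$ is invariant and asymptotically stable under $F$. Since $K=-K$, the map $F$ sends $\bigcup_aJ_a\times K^m$ onto $[0,1]\times K^m$. Hence
\[
[0,1]\times K^m\subseteq A_0.
\]

An orientation preserving embedding of a box is isotopic to the inclusion. By isotopy extension~\cite[Ch.~8]{Hir}, $F$ is the restriction of the time-one map of a smooth, compactly supported, time dependent vector field $\xi_\theta$ on $\R^{n-1}$. After reparametrizing time, $\xi_\theta=0$ unless $\theta\in[1/4,3/4]$. Transfer the system $(\dot u,\dot y)=\xi_\theta(u,y)$, $\dot\theta=1$, with $\theta\in\R/\Z$, to $\R^n$ by
\[
(u,y,\theta)\mapsto\big((R+u)\cos2\pi\theta,\ (R+u)\sin2\pi\theta,\ y\big),
\]
where $R$ is large and $u>-R$. The result is a rigid rotation field plus a smooth field with compact support away from the axis. It thus defines a complete field $f\in C^\infty(\R^n,\R^n)$. The orbit $A$ of $A_0\times\{0\}$ is an invariant attractor set. For each $\theta\in[0,1/4]$, the section at angle $\theta$ is parametrized affinely by $(u,y)$, meets $A$ in $A_0$, and has return map $F$ with return time $1$.

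\step{Part 2: The Lyapunov dimension.}
On the strips, $\omega_{s-1}(DF)=2M\rho^{s-2}$. By~\eqref{LL} and~\eqref{count}, this is at most $1/2$ for large $b$. On the caps, $\omega_{s-1}(DF)\le1/2$ as well. A forward orbit has at most one point outside the strips and caps, so $\omega_{s-1}(DF^k)\le C2^{-k}$ on $\Pi$.

In the coordinates $(u,y,\theta)$, the Jacobian of $\phi_k$ at $\theta=0$ is $DF^k\oplus1$. We have $\omega_s(G\oplus1)=\omega_{s-1}(G)$ whenever $\omega_{s-1}(G)<1$. Changing the coordinates or the initial angle costs a bounded factor. Hence $\max_A\omega_s(D\phi_k)\to0$ and $\dim_L(A)\le s$. It follows that $\max_A|\det D\phi_k|<1$ for large $k$. Since $\phi_k(A)=A$, we get $\mu(A)=0$ and $A=\partial A$.

\step{Part 3: Comparing slices.}
Let $P\in\mcl P_d$ satisfy~\eqref{LF}, and fix $\theta\in[0,1/4]$. The restriction $q(u,y)$ of $1-P$ to this section is a polynomial of degree at most $d$. It suffices to show that the $(n-1)$-dimensional measure of the section of $S(P)$ is at least $cd^{-(n-s)-\eps}$, uniformly in $\theta$. This is clear if $q\equiv0$, so assume otherwise. By Lemma~\ref{lem:contain} and~\eqref{LF},
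\begin{equation}\label{qgrow}
q\ge0\quad\text{and}\quad q\circ F\ge e^{-1}q\qquad\text{on }A_0.
\end{equation}
Let $E$ be the map equal to $E_a$ on $J_a$. For $u\in[0,1]$ put $\psi(u):=\max_{y\in K^m}q(u,y)$. By~\eqref{qgrow}, $\psi(E(u))\ge e^{-1}\psi(u)$ wherever $E$ is defined.

We discretize $K^m$ using Fekete points, as in~\cite{BBCL}. Let $Y_1$ consist of $d^2+1$ points of $K$ that maximize the absolute Vandermonde determinant. Their Lagrange polynomials are bounded by $1$ on $K$. If $p$ is univariate of degree at most $d$, interpolating $p^d$ gives $\|p\|_K\le(d^2+1)^{1/d}\|p\|_{Y_1}\le3\|p\|_{Y_1}$. With $Y:=Y_1^m$, $\gamma:=3^m$ and $\psi_Y(u):=\max_{y\in Y}q(u,y)$, we obtain
\[
\psi_Y\le\psi\le\gamma\psi_Y.
\]

Take $b$ large enough that $\kappa<1$. Let $k\ge1$ be least with $\kappa^kd\le1$, and let $j$ be least with $M^{j-k}\ge8d\,\#Y$. The domain of $E^j$ consists of $M^j$ disjoint intervals of length $(2M)^{-j}$, which we call \emph{cells}. Each is mapped by $E^j$ onto $[0,1]$. We identify a cell with its itinerary, a word of length $j$ over $\mcl D^m$. Put
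\[
t:=\min_{V\text{ a cell}}\ \max_{u\in V}\psi(u).
\]
Then $t>0$, because a nonzero polynomial cannot vanish on $V\times K^m$. Every cell contains a point where $\psi\ge t$. Every cell also contains a point that $E^j$ maps into the minimizing cell, and there $\psi\le e^jt$. Call a cell \emph{good} if throughout it
\begin{equation}\label{good}
t/(2\gamma)\le\psi\le2\gamma e^jt,
\end{equation}
and \emph{bad} otherwise. On a bad cell, $\psi_Y$ takes values strictly on both sides of $t/(2\gamma)$, or strictly on both sides of $2e^jt$. So for some $y\in Y$ the polynomial $q(\cdot,y)$ is nonconstant and takes one of these two values in the cell. There are therefore at most $2d\,\#Y$ bad cells.

Call a cell \emph{admissible} if it is good and its first $j-k$ letters are not the last $j-k$ letters of any bad cell. At most $2d\,\#Y(1+M^k)\le M^j/2$ cells are not admissible. The admissible cells thus have total length at least $2^{-j-1}$.

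\step{Part 4: The volume.}
Let $u$ lie in an admissible cell, and let $w$ be a word of length $k$ over $\mcl D_0^m$. Let $u'$ be the point whose itinerary begins with $w$ and which satisfies $E^k(u')=u$. By admissibility, $u'$ lies in a good cell. Since $\mcl D_0=-\mcl D_0$, the map $F^k$ sends $\{u'\}\times I^m$ onto $\{u\}\times Q_w$, where $Q_w$ is a central cube of level $k$. These cubes have side $8\rho^k$, and distinct words give disjoint cubes.

Apply $F^k$ to a point of $\{u'\}\times K^m$ at which $q=\psi(u')$. By~\eqref{qgrow} and~\eqref{good}, we obtain $y_w\in Q_w\cap K^m$ with
\[
q(u,y_w)\ge e^{-k}t/(2\gamma).
\]
By Lemma~\ref{lem:markov} and~\eqref{good}, $|\nabla_yq(u,\cdot)|\le C\rho^{-k}e^jt$ on $Q_w$. Hence $q(u,y)>0$ for all $y\in Q_w$ with $|y-y_w|\le c\rho^ke^{-2j}$. For small $c$ these points lie in $\Omega$, and so in $S(P)$. Summing over $w$ and integrating over $u$, the section of $S(P)$ has measure at least
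\begin{equation}\label{final}
c\,2^{-j}e^{-2mj}(\rho\,\#\mcl D_0)^{mk}\ge c\,e^{-6mj}\,b^{-m(L-L_0)k}.
\end{equation}
Here we used $\rho\,\#\mcl D_0\ge b^{L_0-L}/10$ and $k\le j$.

Since $M\ge b$ and $\#Y\le(2d^2)^m$,
\[
k\le\frac{\log d}{\log(1/\kappa)}+1,\qquad j\le k+\frac{(2m+1)\log d}{\log b}+C.
\]
Also $\log(1/\kappa)/\log b\to L$ as $b\to\infty$. So~\eqref{final} is at least $cd^{-\beta(b)}$, where $\beta(b)$ does not depend on $d$ and tends to $m(1-L_0/L)$. By~\eqref{LL}, this limit is less than $n-s+\eps/2$. Fixing $b$ large enough completes the proof.
\end{proof}

\section{Examples}\label{sec:ex}
\begin{ex}[Volume contracting systems]\upshape
Let $f$ be $C^1$ and let $A$ be an invariant attractor set. Suppose that on $\partial A$ we have $\operatorname{div}f\le-\delta<0$ and $Df+Df^T\succeq-2\Lambda I$ with $\Lambda>0$. For $0<\beta<1$ we then have on $\partial A$
\[
\omega_{n-\beta}(D\phi_t)=\frac{\det D\phi_t}{\sigma_n(D\phi_t)^{\beta}}\le e^{(\beta\Lambda-\delta)t}.
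\]
Theorem~\ref{thm:main} gives the error $O(d^{-\beta})$ for every $\beta<\min\{1,\delta/\Lambda\}$.
\end{ex}

\begin{ex}[The Lorenz system]\upshape
Consider
\begin{align*}
\dot x_1&=10(x_2-x_1),\qquad\dot x_2=28x_1-x_2-x_1x_3,\\
\dot x_3&=x_1x_2-\tfrac83x_3.
\end{align*}
By Leonov's formula (see~\cite[Thm.~3]{LKKK} and~\cite{Kuz}), every compact invariant set has Lyapunov dimension at most
\[
3-\frac{82}{3(11+\sqrt{1201})}=2.4013\ldots
\]
In particular, such a set has zero volume. Let $A$ be any invariant attractor set, for instance the strange attractor or the global attractor. For any $\Omega$ as in Corollary~\ref{cor:sdp}, the SDP~\eqref{sdp} yields attractor sets that contain $A$ and have volume $O(d^{-0.598})$.
\end{ex}

\begin{ex}[Slow attraction]\label{ex:slow}\upshape
Let $f$ be a smooth odd function on $\R$ with $f(x)<0$ for $x>0$ and $f'(0)=0$. Take $A=\{0\}$ and $\Omega=[-1,1]$, so that $\dim_L(A)=n=1$. Suppose $P\in\mcl P_d$ satisfies~\eqref{LF} and $\mu(S(P))<r\le1/3$. Since $S(P)$ is forward invariant, $q:=P-1$ is positive on $[r,1]$, and there $q'\ge q/|f|$. Chebyshev's extremal inequality on $[r,2r]$ gives $q(3r)\le T_d(3)q(2r)\le e^{2d}q(2r)$. Hence
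\[
d\ge\frac{r}{2\|f\|_{[0,3r]}}.
\]
As $f$ can be arbitrarily flat at $0$, no general rate holds when $\dim_L(\partial A)=n$.

Now append $\dot y=-y$ and take $\Omega=[-1,1]^2$. The same argument on the line $y=0$ shows that convergence in $D_H$ can be arbitrarily slow. However, the Lyapunov dimension is now $1<n$. Theorem~\ref{thm:main} gives the volume error $O(d^{-\beta})$ for every $\beta<1$.
\end{ex}

\section{Conclusion}\label{sec:con}
For invariant attractor sets of $C^1$ vector fields, SOS Lyapunov functions of degree $d$ achieve the volume error $O(d^{-\beta})$ for every $0<\beta<n-\dim_L(\partial A)$. For polynomial data, bounding the multipliers does not reduce this range. When the Lyapunov dimension bound lies strictly between $2$ and $n$, no larger exponent holds in the worst case. The examples that show this are smooth rather than polynomial, and their attractor sets are not minimal. We have not determined whether polynomial vector fields, or the Lorenz system in particular, admit a larger exponent.

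\appendices
\section{Classical Results}
\begin{thm}[Bernstein and Jackson, see \cite{Tim}]\label{thm:BJ}
\leavevmode
\begin{enumerate}
\item If $p\in\mcl P_M$, $M\ge1$, and $B$ is a ball with center $x$ and radius $r$, then $|\partial^\beta p(x)|\le C_{n,\beta}(M/r)^{|\beta|}\|p\|_B$.
\item Let $\mcl B$ be a compact cube and $k\in\N$. For every smooth $h$ and every $M\ge1$ there is $H\in\mcl P_M$ with
\[
\|h-H\|_{\mcl B}\le C_{\mcl B,k}M^{-k}\max_{|\beta|\le k}\|\partial^\beta h\|_{\mcl B}.
\]
\end{enumerate}
\end{thm}

\begin{thm}[Putinar \cite{Put}]\label{thm:Put}
Let $\gamma$ be a polynomial with $\{\gamma\ge0\}$ compact. Every polynomial that is positive on this set lies in $\mcl Q_d(\gamma)$ for some $d$.
\end{thm}

\begin{thm}[Bernstein--Walsh, see \cite{Ran}]\label{thm:BW}
Let $K,\Delta\subset\mathbb C$ be compact, and suppose $K$ carries a probability measure of finite logarithmic energy. There is $C$ such that $\|p\|_\Delta\le e^{Cd}\|p\|_K$ for all $d$ and all complex polynomials $p$ of degree at most $d$.
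\end{thm}

\section{SOS Certificates of Almost Linear Degree}\label{app:cert}
The next proof approximates the terms of a non-polynomial sum of squares and absorbs the remainder in the Chebyshev basis. Both devices are familiar from work on degree bounds for Putinar's theorem; compare~\cite{ZG,GKV}.

\begin{lem}\label{lem:cert}
Let $\gamma$ be a polynomial and $O$ an open set with $\{\gamma\ge0\}\subset O\subset\mcl B=[-\varrho,\varrho]^n$. Let $b,\eps>0$. Suppose that, for large odd $N$, the polynomials $q_N$ satisfy $\deg q_N\le CN$, $\|q_N\|_{2\mcl B}\le CN^b$ and
\[
\tfrac12\le q_N(z)\le C(1+N|x-z|)^bq_N(x)\quad\text{for all }x,z\in O.
\]
Then $q_N\in\mcl Q_{\lfloor N^{1+\eps}\rfloor}(\gamma)$ for all large odd $N$.
\end{lem}

\begin{proof}
Write $q=q_N$ and $u=q-1/4$. Choose smooth functions with $\chi_0^2+\chi_1^2=1$, such that $\chi_0$ has compact support in $O$ and $\chi_1$ vanishes near $\{\gamma\ge0\}$. The functions
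\[
h_0=\chi_0\sqrt u,\qquad h_1=\chi_1\frac{u+1}2,\qquad h_2=\chi_1\frac{u-1}{2\sqrt{-\gamma}},
\]
extended by zero, are smooth and satisfy $u=h_0^2+h_1^2+h_2^2\gamma$. We claim that
\begin{equation}\label{hder}
\|\partial^\beta h_i\|_{\mcl B}\le C_\beta N^{b+|\beta|}.
\end{equation}
For $i=1,2$ this follows from Bernstein's inequality applied to $q$. For $i=0$, let $x\in\operatorname{supp}\chi_0$ and take the kernel~\eqref{kernel} with $2p\ge b$. On a ball of fixed radius about $x$, the polynomials $z\mapsto q(z)\mcl K_N(z-x)/q(x)$ and $z\mapsto\mcl K_N(z-x)$ are bounded by $C$. Their degrees are $O(N)$, so their derivatives of order $|\beta|$ at $x$ are $O(N^{|\beta|})$. As $\mcl K_N(0)=1$, the Leibniz rule and induction give $|\partial^\beta q(x)|\le C_\beta N^{|\beta|}q(x)$. Since $u\ge q/2$ on $O$, the chain rule gives $|\partial^\beta\sqrt u|\le C_\beta N^{|\beta|}\sqrt u$ at $x$. This proves~\eqref{hder}.

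Let $M=\lceil N^{1+\eps/2}\rceil$, and approximate $h_i$ by $H_i\in\mcl P_M$ using Item~2 of Theorem~\ref{thm:BJ}. The polynomial $E:=u-H_0^2-H_1^2-H_2^2\gamma$ has degree $O(M)$ and satisfies $\|E\|_{\mcl B}\le C_kN^{2b-k\eps/2}$. Expand $E=\sum_\beta E_\beta T_\beta$, where $T_\beta(x)=\prod_iT_{\beta_i}(t_i)$ and $t_i=x_i/\varrho$. There are $O(M^n)$ coefficients, each of modulus at most $2^n\|E\|_{\mcl B}$. Fixing $k$ large, we get $\sum|E_\beta|\le1/4$ for large $N$.

Next, $1\pm T_\beta=\frac12(1\pm T_\beta)^2+\frac12(1-T_\beta^2)$, and with $U_{-1}=0$,
\[
1-T_\beta^2=\sum_{i=1}^n(1-t_i^2)\,U_{\beta_i-1}(t_i)^2\prod_{l<i}T_{\beta_l}(t_l)^2.
\]
By Theorem~\ref{thm:Put}, each $1-t_i^2$ has a certificate of fixed degree. Hence each $1\pm T_\beta$ has a certificate of degree $O(M)$. So does $1/4+E$, which is a nonnegative combination of these polynomials and $1$. Finally, $q=H_0^2+H_1^2+H_2^2\gamma+(1/4+E)$, and $M=o(N^{1+\eps})$.
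\end{proof}

\section{A Markov Inequality on Central Cubes}\label{app:markov}
We follow the standard route from bounds on subharmonic functions to Markov inequalities (see~\cite{Ple}). The notation is that of Section~\ref{sec:sharp}, and $\Delta:=\{z\in\mathbb C:|z|\le5\}$.

\begin{proof}[Proof of Lemma~\ref{lem:markov}]
Let $\nu$ be the probability measure on $K$ that gives equal mass to the intervals $g_{a_1}\circ\dots\circ g_{a_i}(I)$ of each level $i$. These intervals are at least $12\rho^i$ apart, so a disc of radius $\rho^i$ has mass at most $2^{-i}$. Hence, for all $z\in\mathbb C$,
\begin{equation}\label{pot}
\int\log^+\frac1{|z-t|}\,d\nu(t)\le2\log(1/\rho).
\end{equation}

\step{Part 1: A periodic potential.}
For $1\le l\le L$ put $\delta=b^{-l}$ and
\[
G(z):=\int\log\big|2\sin\big(\pi(z-\rho t)/\delta\big)\big|\,d\nu(t).
\]
This function is harmonic off the closed set $\Gamma:=\delta\Z+\rho K\subset\R$. With an absolute constant $c$,
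\[
c\min\{1,\dist(\zeta,\Z)\}\le|2\sin\pi\zeta|\,e^{-\pi|\operatorname{Im}\zeta|}\le2.
\]
As $t$ ranges over $K$, the point $\zeta=(z-\rho t)/\delta$ moves by at most $8\rho/\delta\le2/5$. Its nearest integer $i$ therefore takes at most two values. For each of them,
\[
\log^+\frac1{|\zeta-i|}\le\log\frac1\rho+\log^+\frac1{|(z-i\delta)/\rho-t|}.
\]
By~\eqref{pot}, it follows that
\begin{equation}\label{Gbound}
\big|G(z)-\pi|\operatorname{Im}z|/\delta\big|\le\Lambda\quad\text{for all }z\in\mathbb C,
\end{equation}
where $\Lambda$ is an absolute multiple of $\log(1/\rho)$.

\step{Part 2: Decay towards a central digit.}
Let $h\ge0$ be continuous and subharmonic on $\mathbb C$, with $h=0$ on $K$. Fix $a\in\mcl D_0$ and put $h^*(r):=\max_{|z-a|\le r}h(z)$. With $r=b\delta$, define
\[
H(z):=\frac{\operatorname{Re}\big((z-a)^2\big)}{r^2}+\frac2{\pi b}\big(G(z)+\Lambda\big).
\]
By~\eqref{Gbound}, $H$ is bounded below by the continuous function $\operatorname{Re}((z-a)^2)/r^2+2|\operatorname{Im}z|/r$. That function is at least $1$ on the circle $|z-a|=r$ and is nonnegative on $\R$.

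A point of $\Gamma$ in the disc $|z-a|\le r$ has the form $a'+\rho t$ with $t\in K$, $a'\in\delta\Z$ and $|a'-a|\le2r$. Then $a'\in\mcl D$, so the point lies in $K$ and $h$ vanishes there. The maximum principle on the disc with $\Gamma$ removed gives $h\le h^*(r)H$ in the disc. For $|z-a|\le\delta$, Eq.~\eqref{Gbound} gives
\[
H(z)\le\frac1{b^2}+\frac{2(\pi+2\Lambda)}{\pi b}\le\frac{C_L\log b}b.
\]
Thus $h^*(b^{-l})\le\kappa^{1/L}h^*(b^{1-l})$. Multiplying over $l=1,\dots,L$ gives $h^*(b^{-L})\le\kappa h^*(1)$, and hence $\|h\|_{g_a(\Delta)}\le\kappa\|h\|_\Delta$.

The function $h\circ g_a$ satisfies the same hypotheses as $h$. By induction, for $g=g_{a_1}\circ\dots\circ g_{a_k}$ with all $a_i\in\mcl D_0$,
\begin{equation}\label{iter}
\|h\|_{g(\Delta)}\le\kappa^k\|h\|_\Delta.
\end{equation}

\step{Part 3: Polynomials.}
Let $p\ne0$ be a univariate complex polynomial of degree at most $d$, and put $h=\log^+(|p|/\|p\|_K)$. By~\eqref{pot} and Theorem~\ref{thm:BW}, $\|h\|_\Delta\le Cd$. If $\kappa^kd\le1$, Eq.~\eqref{iter} gives $\|p\|_{g(\Delta)}\le e^C\|p\|_K$.

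For a polynomial in $m$ variables, apply this to one variable at a time. We obtain $|p|\le e^{mC}\|p\|_{K^m}$ on the polydisc of radius $5\rho^k$ concentric with any central cube of level $k$. The cube has half-side $4\rho^k$, so Cauchy's estimate proves the lemma.
\end{proof}

\end{document}
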